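\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=2.3cm]{geometry}
\usepackage{tcolorbox}
\usepackage[colorlinks=true]{hyperref}
\newtcolorbox{resultbox}{top=1pt,bottom=1pt,left=1pt,right=1pt,colback=white,boxrule=0.5pt}

\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\HM}{HM}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\e}{\mathrm{e}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Pairwise Bounds from One Linear System]{Multiple Quantum Hypothesis Testing:\\ Pairwise Bounds from One Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

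\begin{abstract}
We give a short, self-contained proof of the dimension-free pairwise bound of Cheng and Liu for multiple quantum hypothesis testing, including the optimal constant later found by Lee and Lami.
Given one binary test for each pair of hypotheses, we define the Kraus operators of a single measurement as the solution of a linear system whose coefficients are those tests.
One application of the Cauchy--Schwarz inequality then yields a union bound with constant $4$, valid as an operator inequality in any dimension.
For two hypotheses, an explicit test also gives a short proof of the harmonic-mean bound of Cheng and Liu.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction} \label{sec:introduction}

In multiple quantum hypothesis testing, a system is prepared in one of the states $\rho_1,\dots,\rho_M$, with prior probabilities $p_1,\dots,p_M$, and an observer must decide which one.
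The underlying Hilbert space is separable and may have infinite dimension.
A decision rule is a positive operator-valued measure (POVM) $\{\Lambda_i\}_{i=1}^M$.
Writing $A_i=p_i\rho_i$, the least probability of a wrong decision is
\begin{align} \label{eq:Err}
\Err^\star(A_1,\dots,A_M)\coloneqq\inf_{\mathrm{POVM}\,\{\Lambda_i\}}\ \sum_{i=1}^M\Tr[A_i(\I-\Lambda_i)].
\end{align}

For $M=2$ and many independent copies, this error decays exponentially, and the exponent is the quantum Chernoff distance \cite{ACM07,NS09},
\begin{align}
C(\rho_1,\rho_2)\coloneqq\sup_{s\in(0,1)}-\log\Tr\big[\rho_1^{1-s}\rho_2^{s}\big].
\end{align}
For general $M$, Nussbaum and Szko{\l}a conjectured that the exponent is $C(\rho_1,\dots,\rho_M)\coloneqq\min_{i\ne j}C(\rho_i,\rho_j)$; see \cite{NS11}.
Audenaert and Mosonyi proposed a one-shot version, in which \eqref{eq:Err} is bounded by a dimension-independent multiple of the sum of the binary errors \cite[Conjecture~2.3]{AM14}.
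Li proved the asymptotic conjecture in finite dimensions \cite{Li16}.
Cheng and Liu then settled both conjectures on separable spaces \cite[Theorem~3.1]{CL26} by proving
\begin{align} \label{eq:CL}
\Err^\star(A_1,\dots,A_M)\le4\sum_{i<j}\Err^\star\big(P^{ij},Q^{ij}\big)\le8\sum_{i<j}\Err^\star(A_i,A_j),
\end{align}
where $(P^{ij},Q^{ij})$ are the Nussbaum--Szko{\l}a distributions of $(A_i,A_j)$.
They test all eigenvectors of all the hypotheses in sequence and invoke Gao's quantum union bound \cite{Gao15}.
Lee and Lami \cite{LL26} lowered the final constant from $8$ to the optimal value $4$.
Their proof, the simplest one we are aware of, analyzes the pretty good measurement through an inequality between the quantum Hellinger distance and the Bures $\chi^2$-divergence.

Classically, much less is needed.
One runs all the binary tests, outputs a hypothesis that wins each of its comparisons if there is one, and applies the union bound.
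Quantum binary tests need not commute, and both proofs above build their measurement from the states instead.
This suggests a question:
\begin{align} \label{eq:Question} \tag{Q}
\textit{Can arbitrary binary quantum tests be merged directly, keeping a union bound?}
\end{align}

They can, by solving a linear system.
Let $X_{ij}$ be the effect that rejects $i$ in favor of $j$, so that $X_{ij}+X_{ji}^\dagger=\I$.
We show (Lemma~\ref{lemma:union}) that the equations on the left below have a unique solution, that $\sum_iK_i^\dagger K_i\le\I$, and that
\begin{resultbox}
\begin{align} \label{eq:main0}
K_i+\sum_{j\ne i}X_{ij}K_j=\I\quad\forall\,i
\qquad\Longrightarrow\qquad
\I-K_i^\dagger K_i\le4\sum_{j\ne i}X_{ij}X_{ij}^\dagger\quad\forall\,i.
\end{align}
\end{resultbox}
\noindent
An effect $X$ satisfies $XX^\dagger\le X$.
Inserting optimal binary tests therefore proves the Audenaert--Mosonyi conjecture at once, with the optimal constant.
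Moreover, the proof of \eqref{eq:main0} uses only the relation $X_{ij}+X_{ji}^\dagger=\I$, so the $X_{ij}$ need not be effects.
Optimizing them entry by entry gives the whole theorem of Cheng and Liu (Theorem~\ref{theorem:pairwise}).

The same idea, turning an arbitrary operator into a measurement, also gives a short proof of the other one-shot theorem of \cite{CL26}, the binary harmonic-mean bound (Theorem~\ref{theorem:harmonic}).
The error bounds in Theorems~\ref{theorem:pairwise} and~\ref{theorem:harmonic} are due to \cite{CL26,LL26}.
Our contribution is the two measurements and the resulting proofs.

\medskip
Section~\ref{sec:notation} fixes notation.
Section~\ref{sec:multiple} contains the complete proof of the pairwise bound and uses nothing that comes after it.
Section~\ref{sec:binary} treats two hypotheses.
Appendix~\ref{sec:Gao} shows that Gao's union bound is a special case of \eqref{eq:main0}.

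\section{Notation and Preliminaries} \label{sec:notation}

All operators are bounded and act on a separable Hilbert space $\cH$ with identity $\I$.
An \emph{effect} is an operator $X$ with $0\le X\le\I$.
We use \eqref{eq:Err} for arbitrary positive semidefinite trace-class operators.
In particular, $\Err^\star(A,B)$ is the infimum of $\Tr[AX]+\Tr[B(\I-X)]$ over effects $X$.
The indices $i,j$ range over $\{1,\dots,M\}$ unless stated otherwise, and $x\wedge y\coloneqq\min\{x,y\}$ for real $x,y$.

\begin{definition}[Nussbaum--Szko{\l}a distributions \cite{NS09}] \label{defn:NS}
Let $A,B\ge0$ be trace class.
Write $A=\sum_ka_k|u_k\rangle\langle u_k|$ and $B=\sum_\ell b_\ell|v_\ell\rangle\langle v_\ell|$ in orthonormal bases of $\cH$, and put $c_{k\ell}\coloneqq\langle u_k,v_\ell\rangle$.
The Nussbaum--Szko{\l}a distributions of $(A,B)$ are
\begin{align}
P(k,\ell)\coloneqq a_k|c_{k\ell}|^2,\qquad Q(k,\ell)\coloneqq b_\ell|c_{k\ell}|^2,
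\end{align}
regarded as diagonal operators.
\end{definition}

The error of a test between $P$ and $Q$ depends only on the diagonal entries of the test, which can be optimized separately.
This gives the first formula below, and evaluating the trace in the basis $\{u_k\}$ gives the second:
\begin{align} \label{eq:sums}
\Err^\star(P,Q)=\sum_{k,\ell}(a_k\wedge b_\ell)|c_{k\ell}|^2,
\qquad
\Tr\big[A^{1-s}B^s\big]=\sum_{k,\ell}a_k^{1-s}b_\ell^{s}|c_{k\ell}|^2,\quad s\in(0,1).
\end{align}
With the convention $0/0=0$, we also define
\begin{align} \label{eq:h}
h(A,B)\coloneqq\sum_{k,\ell}\frac{a_kb_\ell}{a_k+b_\ell}|c_{k\ell}|^2.
\end{align}
The scalar inequalities $\frac{ab}{a+b}\le a\wedge b\le\frac{2ab}{a+b}$ and $a\wedge b\le a^{1-s}b^s$ give
\begin{align} \label{eq:scalar}
h(A,B)\le\Err^\star(P,Q)\le2h(A,B),\qquad\Err^\star(P,Q)\le\Tr\big[A^{1-s}B^s\big].
\end{align}

\section{Multiple Hypothesis Testing} \label{sec:multiple}

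In the next theorem, \eqref{eq:pairwise} and \eqref{eq:iid} are the full statement of \cite[Theorem~3.1]{CL26}, and \eqref{eq:sharp} is the sharpening obtained in \cite{LL26}.

\begin{theorem}[Pairwise bound] \label{theorem:pairwise}
Let $A_1,\dots,A_M\ge0$ be trace class, and let $(P^{ij},Q^{ij})$ be the Nussbaum--Szko{\l}a distributions of $(A_i,A_j)$. Then
\begin{align}
\Err^\star(A_1,\dots,A_M)&\le4\sum_{i<j}h(A_i,A_j)\le4\sum_{i<j}\Err^\star(A_i,A_j), \label{eq:sharp}
\\
\Err^\star(A_1,\dots,A_M)&\le4\sum_{i<j}\Err^\star\big(P^{ij},Q^{ij}\big)\le
\begin{dcases}
8\sum_{i<j}\Err^\star(A_i,A_j),\\
4\sum_{i<j}\Tr\big[A_i^{1-s_{ij}}A_j^{s_{ij}}\big]\quad\forall\,s_{ij}\in(0,1).
\end{dcases} \label{eq:pairwise}
\end{align}
Consequently, every ensemble $(p_i,\rho_i)_{i=1}^M$ satisfies, for all $n\ge1$,
\begin{align} \label{eq:iid}
\Err^\star\big(p_1\rho_1^{\otimes n},\dots,p_M\rho_M^{\otimes n}\big)\le4(M-1)\,\e^{-nC(\rho_1,\dots,\rho_M)}.
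\end{align}
\end{theorem}

\begin{remark}[Comparisons]
The proof in \cite{CL26} splits the hypotheses into rank-one pieces, sorts the pieces, builds an infinite sequential measurement by strong limits, and applies Gao's theorem.
The proof in \cite{LL26} expresses the error through the square root of a block Gram matrix and then establishes a Hellinger--$\chi^2$ inequality.
That inequality rests on two auxiliary results, each proved by an integral representation, and a continuity argument handles infinite dimensions.

The proof below inverts one block matrix, applies Cauchy--Schwarz, and completes a scalar square.
It quotes no union bound or divergence inequality, and it is the same in finite and infinite dimensions.
It does not recover the additional conclusion of \cite{LL26} that the pretty good measurement itself obeys \eqref{eq:sharp}.
\end{remark}

The measurement comes from the following lemma, in which no states appear.

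\begin{lemma}[Operator union bound] \label{lemma:union}
Let $(X_{ij})_{i\ne j}$ be operators with $X_{ij}+X_{ji}^\dagger=\I$.
There is a POVM $\{\Lambda_i\}_{i=1}^M$ such that
\begin{align} \label{eq:union}
\I-\Lambda_i\le4\sum_{j\ne i}X_{ij}X_{ij}^\dagger,\qquad i=1,\dots,M.
\end{align}
\end{lemma}

\begin{proof}
We construct the measurement and then bound its errors.

\medskip
\noindent\textbf{Step 1: The Linear System.}
Let $Z$ be the block matrix on $\cH^{\oplus M}$ with $Z_{ii}=\I$ and $Z_{ij}=X_{ij}$ for $i\neq j$.
The diagonal blocks of $Z+Z^\dagger$ equal $2\cdot\I$, and all its other blocks equal $\I$.
Hence, for every $\phi=(\phi_1,\dots,\phi_M)$,
\begin{align} \label{eq:form}
2\re\langle\phi,Z\phi\rangle=\sum_i\|\phi_i\|^2+\Big\|\sum_i\phi_i\Big\|^2.
\end{align}
In particular, $\|Z\phi\|$ and $\|Z^\dagger\phi\|$ are both at least $\frac12\|\phi\|$, so $Z$ is invertible.
Thus there are unique operators $K_1,\dots,K_M$ with
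\begin{align} \label{eq:system}
K_i+\sum_{j\ne i}X_{ij}K_j=\I,\qquad i=1,\dots,M.
\end{align}
Fix a unit vector $\psi$ and put $\phi_i\coloneqq K_i\psi$ and $w\coloneqq\sum_i\phi_i$.
Then $Z\phi=(\psi,\dots,\psi)$, and \eqref{eq:form} becomes
\begin{align} \label{eq:normalization}
\sum_i\|\phi_i\|^2=2\re\langle w,\psi\rangle-\|w\|^2=1-\|\psi-w\|^2\le1.
\end{align}
Since $\psi$ is arbitrary, $\sum_iK_i^\dagger K_i\le\I$.
Assigning the remainder to any one outcome gives a POVM with $\Lambda_i\ge K_i^\dagger K_i$.

\medskip
\noindent\textbf{Step 2: Error Analysis.}
Fix $i$ and let $\varepsilon\coloneqq1-\|\phi_i\|^2$.
By \eqref{eq:normalization}, $\sum_{j\ne i}\|\phi_j\|^2\le\varepsilon$.
Using \eqref{eq:system} and then the Cauchy--Schwarz inequality,
\begin{align} \label{eq:CS}
\varepsilon\le\varepsilon+\|\psi-\phi_i\|^2
=2\re\langle\psi,\psi-\phi_i\rangle
=2\re\sum_{j\ne i}\big\langle X_{ij}^\dagger\psi,\phi_j\big\rangle
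\le2\sqrt{\varepsilon}\,\Big(\sum_{j\ne i}\big\|X_{ij}^\dagger\psi\big\|^2\Big)^{1/2}.
\end{align}
Therefore $\langle\psi,(\I-\Lambda_i)\psi\rangle\le\varepsilon\le4\sum_{j\ne i}\|X_{ij}^\dagger\psi\|^2$, which is \eqref{eq:union}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:pairwise}]
For trace-class $A,B\ge0$ and any operator $X$, let
\begin{align} \label{eq:F}
F_{A,B}(X)\coloneqq\Tr\big[AXX^\dagger\big]+\Tr\big[B(\I-X)^\dagger(\I-X)\big].
\end{align}
In Lemma~\ref{lemma:union}, the operators $X_{ij}$ with $i<j$ may be chosen freely, with $X_{ji}=(\I-X_{ij})^\dagger$.
Taking the trace of \eqref{eq:union} against $A_i$ and summing over $i$ gives
\begin{align} \label{eq:decoupled}
\Err^\star(A_1,\dots,A_M)\le4\sum_{i<j}\inf_XF_{A_i,A_j}(X).
\end{align}

To compute the infimum, use the bases of Definition~\ref{defn:NS} and put $x_{k\ell}\coloneqq\langle u_k,Xv_\ell\rangle$ and $y_{k\ell}\coloneqq\frac{b_\ell}{a_k+b_\ell}c_{k\ell}$.
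Completing the square in each entry,
\begin{align} \label{eq:square}
F_{A,B}(X)=\sum_{k,\ell}\Big(a_k|x_{k\ell}|^2+b_\ell|c_{k\ell}-x_{k\ell}|^2\Big)
=h(A,B)+\sum_{k,\ell}(a_k+b_\ell)|x_{k\ell}-y_{k\ell}|^2.
\end{align}
The last series converges at $X=0$, because $F_{A,B}(0)=\Tr[B]$.
At the finite-rank operator $X=\sum_{k,\ell\le N}y_{k\ell}|u_k\rangle\langle v_\ell|$, only a tail of that series remains, and the tail tends to $0$ as $N\to\infty$.
This proves the equality in
\begin{align} \label{eq:inf}
h(A,B)=\inf_XF_{A,B}(X)\le\Err^\star(A,B).
\end{align}
The inequality holds because $X^2\le X$ and $(\I-X)^2\le\I-X$ for every effect $X$.
Now \eqref{eq:decoupled} and \eqref{eq:inf} give \eqref{eq:sharp}, and \eqref{eq:sharp} together with \eqref{eq:scalar} gives \eqref{eq:pairwise}.

Finally, take $A_i=p_i\rho_i^{\otimes n}$.
Then $\Tr[A_i^{1-s}A_j^s]\le(p_i+p_j)\big(\Tr[\rho_i^{1-s}\rho_j^s]\big)^n$.
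Optimizing each $s_{ij}$ in \eqref{eq:pairwise} and using $\sum_{i<j}(p_i+p_j)=M-1$ yields \eqref{eq:iid}.
\end{proof}

\begin{remark}[Historical notes]
The estimate \eqref{eq:CS} bounds an error in terms of its own square root.
It follows the pattern of O'Donnell and Venkateswaran's proof of Gao's bound \cite{OV22}; see also \cite{OMW19}.
Those works concern products of projections.
The system \eqref{eq:system}, which we have not seen used before, makes the same estimate available for arbitrary pairwise operators.
The two statements in \eqref{eq:inf}, reproved above, are the case $s=\frac12$ of \cite[Propositions~B.1 and~C.1(iii)]{CL26}, and the entrywise computation goes back to \cite{NS09}.
Those papers use the infimum to bound the binary error from below.
Lemma~\ref{lemma:union} lets it also bound the $M$-ary error from above.
\end{remark}

\begin{remark}[Optimality]
Lee and Lami show with regular simplices that the constant $4$ between the two ends of \eqref{eq:sharp} cannot be lowered uniformly in $M$ \cite[Theorem~1]{LL26}.
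The same is therefore true of the constant in \eqref{eq:union}.
\end{remark}

\section{Binary Hypothesis Testing and the Harmonic Mean} \label{sec:binary}

For two hypotheses, a different measurement replaces the factor $4$ in \eqref{eq:union} by a pair of conjugate weights.
Fix $s\in(0,1)$ and write $t\coloneqq1-s$.
The weighted harmonic mean of \cite{CL26} is
\begin{align}
\HM_s(A,B)\coloneqq\sum_{k,\ell}\frac{a_kb_\ell}{sa_k+tb_\ell}|c_{k\ell}|^2=h(A/t,B/s).
\end{align}

\begin{theorem}[Harmonic-mean bound {\cite[Theorem~4.2]{CL26}}] \label{theorem:harmonic}
Let $A,B\ge0$ be trace class, with Nussbaum--Szko{\l}a distributions $(P,Q)$. Then
\begin{align}
(s\wedge t)\Err^\star(P,Q)\le(s\wedge t)\HM_s(A,B)\le\Err^\star(A,B)\le\HM_s(A,B)\le
\begin{dcases}
\frac{\Err^\star(P,Q)}{s\wedge t},\\
\Tr\big[A^{t}B^s\big].
\end{dcases}
\end{align}
\end{theorem}

\begin{proof}
Given any operator $X$, put $D\coloneqq X-t\I$, so that $\I-X=s\I-D$.
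Define
\begin{align}
R&\coloneqq(st\I+DD^\dagger)^{-1},&\Lambda_1&\coloneqq t\,(s\I-D)^\dagger R\,(s\I-D),
\\
S&\coloneqq(st\I+D^\dagger D)^{-1},&\Lambda_2&\coloneqq s\,(t\I+D)\,S\,(t\I+D)^\dagger.
\end{align}
From $(st\I+DD^\dagger)D=D(st\I+D^\dagger D)$ we get $RD=DS$ and $D^\dagger R=SD^\dagger$.
The cross terms in $\Lambda_1+\Lambda_2$ therefore cancel, leaving
\begin{align}
\Lambda_1+\Lambda_2=s\,(st\I+DD^\dagger)R+t\,(st\I+D^\dagger D)S=\I.
\end{align}
So $\{\Lambda_1,\Lambda_2\}$ is a POVM.
Since $R,S\le\I/(st)$, we have $\Lambda_2\le XX^\dagger/t$ and $\Lambda_1\le(\I-X)^\dagger(\I-X)/s$. Hence
\begin{align}
\Err^\star(A,B)\le\Tr[A\Lambda_2]+\Tr[B\Lambda_1]\le F_{A/t,\,B/s}(X).
\end{align}
Taking the infimum over $X$ and using \eqref{eq:inf} gives $\Err^\star(A,B)\le\HM_s(A,B)$.

Next, $sa+tb\ge(s\wedge t)(a+b)$ gives $(s\wedge t)\HM_s(A,B)\le h(A,B)$.
The latter is at most $\Err^\star(A,B)$ by \eqref{eq:inf}, and at most $\Err^\star(P,Q)$ by \eqref{eq:scalar}.
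The two remaining inequalities follow from \eqref{eq:sums} and $a\wedge b\le\frac{ab}{sa+tb}\le a^tb^s$.
\end{proof}

\appendix

\section{The Quantum Union Bound as a Special Case} \label{sec:Gao}

Sequential measurements are solutions of \eqref{eq:system} for a particular choice of tests.
Let $\Pi_1,\dots,\Pi_{M-1}$ be orthogonal projections, and put $L_0\coloneqq\I$ and $L_i\coloneqq\Pi_i\cdots\Pi_1$.
For $i<j$, choose $X_{ij}=\Pi_i$ and $X_{ji}=\I-\Pi_i$.
We claim that the solution is
\begin{align}
K_i=(\I-\Pi_i)L_{i-1}=L_{i-1}-L_i\quad(i<M),\qquad K_M=L_{M-1}.
\end{align}
Indeed, $(\I-\Pi_j)K_j=K_j$ for $j<M$, and $\Pi_i\sum_{j>i}K_j=\Pi_iL_i=\sum_{j>i}K_j$ for $i<M$.
The left-hand side of \eqref{eq:system} thus equals $\sum_jK_j=\I$ for every $i$.
Step~2 with $i=M$ now gives
\begin{align}
\I-L_{M-1}^\dagger L_{M-1}\le4\sum_{j<M}(\I-\Pi_j),
\end{align}
which is the union bound of \cite{Gao15}.

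\begin{thebibliography}{9}

\bibitem{ACM07}
K.~M.~R. Audenaert, J.~Calsamiglia, R.~Mu\~noz-Tapia, E.~Bagan, Ll.~Masanes, A.~Ac\'in, and F.~Verstraete,
``Discriminating states: The quantum Chernoff bound,''
\emph{Phys. Rev. Lett.}, vol.~98, 160501, 2007.

\bibitem{NS09}
M.~Nussbaum and A.~Szko{\l}a,
``The Chernoff lower bound for symmetric quantum hypothesis testing,''
\emph{Ann. Statist.}, vol.~37, no.~2, pp.~1040--1057, 2009.

\bibitem{NS11}
M.~Nussbaum and A.~Szko{\l}a,
``An asymptotic error bound for testing multiple quantum hypotheses,''
\emph{Ann. Statist.}, vol.~39, no.~6, pp.~3211--3233, 2011.

\bibitem{AM14}
K.~M.~R. Audenaert and M.~Mosonyi,
``Upper bounds on the error probabilities and asymptotic error exponents in quantum multiple state discrimination,''
\emph{J. Math. Phys.}, vol.~55, 102201, 2014.

\bibitem{Li16}
K.~Li,
``Discriminating quantum states: The multiple Chernoff distance,''
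\emph{Ann. Statist.}, vol.~44, no.~4, pp.~1661--1679, 2016.

\bibitem{CL26}
H.-C. Cheng and P.-C. Liu,
``Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics,''
arXiv:2606.06246, 2026.

\bibitem{Gao15}
J.~Gao,
``Quantum union bounds for sequential projective measurements,''
\emph{Phys. Rev. A}, vol.~92, 052331, 2015.

\bibitem{LL26}
K.-Y. Lee and L.~Lami,
``Sharp pairwise reduction for quantum hypothesis testing,''
arXiv:2609.28440, 2026.

\bibitem{OV22}
R.~O'Donnell and R.~Venkateswaran,
``The quantum union bound made easy,''
in \emph{Symposium on Simplicity in Algorithms (SOSA)}, 2022, pp.~314--320, arXiv:2103.07827.

\bibitem{OMW19}
S.~Khabbazi Oskouei, S.~Mancini, and M.~M. Wilde,
``Union bound for quantum information processing,''
\emph{Proc. R. Soc. A}, vol.~475, 20180612, 2019, arXiv:1804.08144.

\end{thebibliography}

\end{document}
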